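# Ornstein Theory for Controlled Markov Chains with Stationary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two finite-state controlled Markov chains, with state processes $X$ and $X'$, are driven by the same stationary input $\zeta$. The states are fully observed, and each chain forgets its initial condition uniformly in the input. Every memoryless channel with finite output alphabet is a special case. Two results are proved.

(i) The following properties of the pair are equivalent.

- The first chain is *less noisy* than the second, in the sense of Körner and Marton, applied to blocks of every length.
- For every ergodic input, a process with the law of $X'$ can be produced by a stationary coding of $X$ and independent noise.
- For every ergodic input, $X'$ is a Bernoulli process whenever $X$ is.

(ii) Let $\zeta=\varepsilon\zeta^1$. Suppose the transition matrix is $C^2$ in the input with fixed support, and that at zero it is irreducible and aperiodic with nonzero derivative. Then there is $\varepsilon_0>0$ such that every $\varepsilon_c\in(0,\varepsilon_0)$ is a critical amplitude. That is, for some stationary sequence $\zeta^1$ of pairwise independent signs, and all $\varepsilon\in[0,\varepsilon_0]$, the state process is Bernoulli exactly when $\varepsilon\le\varepsilon_c$.

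The first result rests on a general criterion for an ergodic finite-valued process to be a coding of another process and independent noise. Both results are made explicit for a timing channel.

## 1 Introduction

The subject of this paper is the ergodic type of a Markov chain driven by a stationary input. The state evolves on a finite set according to
$$X_{t+1}=\varphi(X_t,\zeta_t,N_{t+1}),\qquad t\in\mathbb Z,$$
where $\zeta$ is stationary and $N$ is an i.i.d. sequence independent of $\zeta$.

Chen, Bušić and Meyn [1] treat small inputs $\zeta=\varepsilon\zeta^1$. They expand the marginal and the spectral density of $X$ to second order. Their main tool is a stationary coupling with the uncontrolled chain $X^\bullet$, for which
$$\mathsf P\{X_t\ne X_t^\bullet\}=O(\varepsilon). \tag{1}$$
This coupling suggests three questions.

(i) For fixed $\varepsilon$, can the error in (1) be made arbitrarily small by using irreducible, aperiodic Markov chains of higher order? By Ornstein's theory [2, 3], this asks whether $X$ is a *Bernoulli process*, meaning a stationary coding of i.i.d. noise.

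(ii) The answer is yes when the input is Bernoulli. When it is not, can the answer change with $\varepsilon$?

(iii) When does one controlled chain retain all the ergodic structure of the input that another retains?

There is an obvious sufficient condition for (iii): the second chain is *degraded*, so that it can be obtained by passing the first through a further noisy channel. The main contribution of this paper is the exact condition, for fully observed chains that forget their initial state uniformly. It is the strictly weaker less-noisy order of Körner and Marton [4], known in information theory as the condition for zero secrecy capacity [5].

For example, take an ergodic binary process. Let $X$ be its image under independent erasures with probability $e$, and let $X'$ be its image under independent flips with probability $p\le\frac12$. The second channel is degraded only when $e\le2p$, but the first is less noisy exactly when
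$$e\le4p(1-p) \tag{2}$$
(see [6]). Under (2), a process with the law of $X'$ can always be coded from $X$ and independent noise. If (2) fails, there is an input for which $X$ is Bernoulli and $X'$ is not.

The construction behind the converse also answers (i) and (ii). Under the smoothness and support conditions A2 below, the Bernoulli property can be lost at any prescribed small amplitude.

Inheritance of ergodicity and mixing by a channel output goes back to Adler [7], and recovery of a stationary signal from noise is studied in [8]. Concentration of measure characterizes Bernoulli processes [9], and also the relatively Bernoulli extensions of Thouvenot [10, 11]. The relative theory concerns a given joint law, whereas here the joint law must be changed. We know of no earlier link between the less-noisy order and Ornstein theory.

Several techniques are borrowed.

- The direct half uses Austin's weak Pinsker theorem, and his device of discarding a few coordinates so that two-sided conditioning costs little information [11]. See [12] for another application of that theorem to non-Bernoulli processes.
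- The quadratic form of the less-noisy order is from [13].
- The converse combines wiretap codes [5, 14] and Shamir's secret sharing [15] with Feldman's use of common subsequences and a random time change [16].

Section 2 states the results, and Section 3 applies them to a queue. Section 4 concludes. All proofs are in the appendices.

## 2 Model and main results

We write $X_1^n=(X_1,\dots,X_n)$. Logarithms are natural. The normalized Hamming distance is $\mathsf d_n$, and $\mathrm{Lip}_n$ is the set of $[0,1]$-valued functions that are 1-Lipschitz for $\mathsf d_n$.

A *coding* of a stationary process $V$ is a process $Y_t=\phi\big((V_{t+k})_{k\in\mathbb Z}\big)$ with $\phi$ measurable. For finite-valued stationary processes, write
$$Y\preceq X$$
if $Y$ has the law of a coding of $(X,N)$, where $N$ is i.i.d. uniform on $[0,1]$ and independent of $X$. This relation is transitive.

The process $Y$ is *Bernoulli* if it has the law of a coding of $N$ alone. It is a *K-process* if its tail $\sigma$-field is trivial. Ornstein's distance $\bar d(X,Y)$ is the minimum of $\mathsf P\{X_0\ne Y_0\}$ over stationary couplings.

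We use four known facts about finite-valued stationary processes.

- **F1** [2, 3]. The Bernoulli processes form the $\bar d$-closure of the irreducible, aperiodic Markov chains of finite order.
- **F2** [2, 3]. Weak Bernoulli processes are Bernoulli. These include functions of irreducible, aperiodic, positive recurrent chains on a countable set.
- **F3** [17]. A process is K if and only if all of its zero-entropy codings are constant. A K-process is independent of every zero-entropy process jointly stationary with it. If $X$ is K and $Y\preceq X$, then $Y$ is K.
- **F4** (Austin [11], with Krieger's generator theorem [17]). If $Y$ is ergodic and $\delta>0$, then $Y$ is a coding of a pair $(\Theta,N)$ of independent codings of $Y$. Here $N$ is i.i.d., possibly constant, and $\Theta$ is finite-valued with entropy rate below $\delta$.

### 2.1 Controlled Markov model

Inputs take values in a Borel set $\mathsf Z\subseteq\mathbb R$. A *controlled chain* $P$ is a measurable family $\{P_z:z\in\mathsf Z\}$ of transition matrices on a set $\mathsf X$ with $d<\infty$ elements. Its state process satisfies
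$$\mathsf P\{X_{t+1}=y\mid\zeta,\ X_s:s\le t\}=P_{\zeta_t}(X_t,y). \tag{3}$$
The standing assumption is a uniform form of Doeblin's condition.

**A1:** There are $m\ge1$ and $\beta>0$ such that every product $Q=P_{z_1}\cdots P_{z_m}$ satisfies
$$\sum_y\min\{Q(x,y),Q(x',y)\}\ge\beta\qquad\text{for all }x,x'.$$

This holds for small inputs under the assumptions of [1]. It also holds for every *memoryless channel*, which is the case in which each $P_z$ has identical rows.

The next result is standard [18, 19]. Its proof, in Appendix A, introduces a coupling needed later.

**Proposition 2.1.** *Suppose that A1 holds.*

*(i) For each stationary input, (3) has a solution that is unique in law. It can be realized as a coding of the input and independent i.i.d. noise.*

*(ii) There is $C<\infty$ such that, for every initial distribution, deterministic input, $f\in\mathrm{Lip}_n$ and $\eta>0$,*
$$\mathsf P\{|f(X_1^n)-\mathsf Ef(X_1^n)|\ge\eta\}\le2e^{-\eta^2n/C}.$$

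### 2.2 Comparison of two chains

An *experiment* is a pair $(U,Z)$ of random variables, where $U$ is finite-valued and $Z\in\mathsf Z^n$ for some $n$. Run the chain $P$ from $X_0=x$ with input $Z$, using noise independent of $(U,Z)$. Let $I_x=I(U;X_1^n)$ be the resulting mutual information.

Define $I'_{x'}$ in the same way for a second chain $P'$, which has the same input space but may have a different state space. We call $P$ *less noisy* than $P'$ if
$$\min_{x'}I'_{x'}\le\max_xI_x\qquad\text{for every experiment.} \tag{4}$$

For memoryless channels the initial state is irrelevant, and it suffices to check $n=1$, which is the definition in [4]. Indeed, the outputs can be exchanged one at a time, applying the case $n=1$ conditionally on the other outputs.

**Theorem 2.2.** *Suppose that $P$ and $P'$ satisfy A1, and let $X$ and $X'$ be their state processes for a common input. The following are equivalent.*

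*(a) $P$ is less noisy than $P'$.*

*(b) $X'\preceq X$ for every stationary ergodic input.*

*(c) For every stationary ergodic input, $X'$ is Bernoulli whenever $X$ is Bernoulli.*

*If these conditions fail, then (c) fails for an input that is a finite-valued K-process.*

The coding in (b) depends on the law of the input. It reproduces the law of $X'$, but need not reproduce the joint law of $(\zeta,X')$.

The implication from (a) to (b) passes through a criterion that does not involve Markov chains. Let $(X,Y)$ be a finite-valued stationary pair. We say that $X$ *resolves* $Y$ if, for each $\eta>0$, there is $c>0$ with the following property. For all large $n$ there is an event $G_n$ with $\mathsf P(G_n)\ge1-\eta$ such that every $f\in\mathrm{Lip}_n$ admits a function $g$ satisfying
$$\mathsf P\big(G_n\cap\{|f(Y_1^n)-g(X_1^n)|>\eta\}\big)\le e^{-cn}. \tag{5}$$

The event $G_n$ does not depend on $f$. Replacing it by $\{\mathsf P(G_n\mid X_1^n,Y_1^n)\ge\frac12\}$ at most doubles both exceptional probabilities. So $G_n$ may be assumed to depend only on $(X_1^n,Y_1^n)$, and the definition concerns only the joint law.

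**Theorem 2.3.** *Let $X$ and $Y$ be finite-valued and stationary, with $Y$ ergodic. Then $Y\preceq X$ if and only if there is a stationary coupling in which $X$ resolves $Y$.*

**Proposition 2.4.** *Suppose that $P$ and $P'$ satisfy A1 and (4). Drive them with the same stationary input and independent noises. Then $X$ resolves $X'$.*

These are proved in Appendices C and B, respectively.

In the coupling of Proposition 2.4, the process $X'$ need not itself be a coding of $X$ and noise. Take $P=P'$ to be a binary symmetric channel with $0<p<\frac12$. Two conditionally independent outputs are strictly more informative than one. Theorem 2.2 therefore supplies an input for which $X$ is Bernoulli and the pair $(X,X')$ is not.

### 2.3 Dependence on the input amplitude

The converse half of Theorem 2.2 comes from the following construction, which is carried out in Appendix D.

**Proposition 2.5.** *Let $\mathcal H,\mathcal R_1,\mathcal R_2,\dots$ be nonempty families of chains satisfying A1, with a common finite input alphabet $\mathsf A$ and a bounded number of states. Suppose that for each $s$ there is an experiment, with $U$ a string of independent fair bits, such that*
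$$\sup_{P\in\mathcal H}\max_xI_x<\inf_{P\in\mathcal R_s}\min_xI_x. \tag{6}$$
*Then there is a stationary input for which every chain in $\mathcal H$ has a Bernoulli state process, and no chain in $\bigcup_s\mathcal R_s$ does.*

*Suppose in addition that $\mathsf A=\{-1,1\}$ and that $Z=U$ in each experiment, with bits identified with signs. Then, for any given $J$, the input can be chosen so that any $J$ of its coordinates are independent fair signs.*

For small inputs we assume the following.

**A2:** $P_0$ is irreducible and aperiodic. Near $z=0$, the matrix $P_z$ is $C^2$ and has a fixed set of positive entries. Its derivative $\mathcal E$ at zero is not the zero matrix.

**Theorem 2.6.** *Under A2 there is $\varepsilon_0>0$ with the following property. For every $\varepsilon_c\in(0,\varepsilon_0)$ and $J\ge2$, there is a stationary K-process $\zeta^1$, any $J$ coordinates of which are independent fair signs, such that the state process $X^\varepsilon$ with input $\varepsilon\zeta^1$ is*

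- *Bernoulli for $0\le\varepsilon\le\varepsilon_c$;*
- *a K-process that is not Bernoulli for $\varepsilon_c<\varepsilon\le\varepsilon_0$.*

The second-order formulae of [1] involve the input only through its autocovariance. They are therefore the same for this input as for i.i.d. signs, and do not detect the transition.

Theorems 2.2 and 2.6 are deduced in Appendix E.

## 3 Example: bits through queues

### 3.1 Timing channel model

We use the version of the timing channel of [20] studied in [1]. A queue with buffer size $\bar q\ge1$ evolves as
$$Q_{t+1}=\min\{\bar q,\max(0,Q_t+1-2S_{t+1})\},\qquad S_{t+1}=\mathbb I\{N_{t+1}>\lambda(1+\varepsilon\zeta^1_t)\}.$$
Here $N$ is i.i.d. uniform on $[0,1]$, $0<\lambda<\frac12$, $0\le\varepsilon\le1$ and $|\zeta^1_t|\le1$. The state is $X_t=(Q_t,S_t)$, and the load is $\rho=\lambda/(1-\lambda)$.

A run of $\bar q$ ones in $S$ empties the queue. Hence A1 holds, and $X$ is a coding of $S$.

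### 3.2 Comparison of loads and amplitudes

For $\varepsilon>0$, put
$$v_{\rho,\varepsilon}(z)=\frac{(1+\varepsilon z)(1-\rho\varepsilon z)}{\rho\varepsilon^2}.$$

**Proposition 3.1.**

*(i) Let $X$ and $X'$ be queues with parameters $(\rho,\varepsilon)$ and $(\rho',\varepsilon')$, where $\varepsilon,\varepsilon'>0$. Then $X'\preceq X$ for every ergodic input $\zeta^1$ with values in $[-1,1]$ if and only if*
$$v_{\rho,\varepsilon}(z)\le v_{\rho',\varepsilon'}(z)\qquad\text{for }z=\pm1. \tag{7}$$

*(ii) Fix $\rho$. For each such input, the amplitudes at which $X$ is Bernoulli form an interval $[0,\varepsilon_c]$. Every $\varepsilon_c\in(0,1)$ occurs for some input of pairwise independent signs.*

The proof is in Appendix F.

For instance, (7) holds for $(\rho,\varepsilon)=(0.9,0.1)$ and $(\rho',\varepsilon')=(0.1,0.2)$. This pair is not degraded, because symbol-by-symbol processing of $S$ cannot increase the modulation depth $\varepsilon$.

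For small amplitudes, (7) compares $\rho\varepsilon^2$ with $\rho'\varepsilon'^2$ to leading order. The same quantity appears in [1, §3.2], whose correlation-based approximation of the information rate has leading term $\frac12\rho\varepsilon^2\operatorname{Var}(\zeta^1_0)$.

## 4 Conclusions

For fully observed chains satisfying A1, an inequality between finite-block mutual informations decides whether one state process can be coded from another for every ergodic input. No mixing assumption on the input is needed.

Two questions are left open. One is the exact condition when only a function of the state is observed. The other is whether the coding can be made causal.

# Appendices

## A Coupling

This appendix proves Proposition 2.1. Given the input, draw $\Phi_t(x)\sim P_{\zeta_t}(x,\cdot)$ independently for all $t$ and $x$. Two trajectories of $X_{t+1}=\Phi_t(X_t)$ move independently until they meet, and together afterwards.

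By A1 and the Cauchy–Schwarz inequality, they meet within $m$ steps with probability at least $\beta^2/d$. Merging trajectories one pair at a time gives, for every input,
$$\mathsf P\{\Phi_{t+md-1}\circ\cdots\circ\Phi_t\text{ is constant}\mid\zeta\}\ge\beta_1:=(\beta^2/d)^d. \tag{8}$$

Constant compositions occur infinitely often in the past, and they determine $X_t$ as a coding of the input and the noise. By (8), the effect of a state in the remote past vanishes. This gives uniqueness and proves (i).

Two trajectories disagree for an expected time of at most $md/\beta_1$. The increments of the Doob martingale of $f(X_1^n)$ are therefore bounded by $(1+md/\beta_1)/n$. Azuma's inequality gives (ii). ∎

## B Estimating Lipschitz statistics

### B.1 Codings

**Lemma B.1.** *Let $\Theta$ be finite-valued and stationary, and let $N$ be i.i.d. and independent of $\Theta$. Then $\Theta$ resolves every finite-valued coding $Y$ of $(\Theta,N)$.*

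*Proof.* Choose a coding $Y^w$ that uses only the window $[-w,w]$, with $\mathsf P\{Y_0\ne Y^w_0\}\le\eta^2/4$. In the block $(Y^w)_1^n$, replace the first and last $w$ symbols by a constant, and call the result $\hat Y$. It is a function of $(\Theta_1^n,N_1^n)$.

By Markov's inequality, $G_n=\{\mathsf d_n(Y_1^n,\hat Y)\le\eta/2\}$ has probability at least $1-\eta$ for large $n$. Set $g=\mathsf E[f(\hat Y)\mid\Theta_1^n]$. Each $N_t$ affects $f(\hat Y)$ by at most $(2w+1)/n$. The bounded differences inequality, applied given $\Theta$, shows that $\mathsf P\{|f(\hat Y)-g|>\eta/2\}$ is exponentially small, uniformly in $f$. ∎

### B.2 Proof of Proposition 2.4

Let $\pi$ and $\pi'$ be the stationary marginals of $X$ and $X'$. For a random input word $Z$ of length $n-1$, let $\check X=\check X_1^n$ be the path of $P$ driven by $Z$, with $\check X_1\sim\pi$ independent of $Z$. Define $\check X'$ similarly.

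*Step 1: comparison of information.* Take any experiment $(U,Z)$. Precede $Z$ by $k$ inputs that are distributed as a segment of $\zeta$ and independent of $(U,Z)$.

The first $k$ steps of the path are independent of $(U,Z)$, and they affect the remainder only through their final state. So the information in the longer experiment, started from $x$, is $\sum_yp_k(x,y)I_y$, where $p_k=\mathsf E[P_{\zeta_1}\cdots P_{\zeta_k}]$.

By (8), $p_k(x,\cdot)\to\pi$ for every $x$, and the same holds for $P'$. Letting $k\to\infty$ in (4) gives
$$I(U;\check X')\le I(U;\check X)\qquad\text{for every law of }(U,Z). \tag{9}$$

*Step 2: comparison of tests.* Let $E$ be an event determined by $Z$, and put $\gamma=\mathbb I_E-\mathsf P(E)$. For small $r>0$, let $U$ be a sign with $\mathsf E[U\mid Z]=r\gamma$. Then
$$I(U;\check X)=\tfrac12r^2\,\mathsf E\big[\mathsf E[\gamma\mid\check X]^2\big]+O(r^4).$$

Write $p=\mathsf P(E\mid\check X)$ and $p'=\mathsf P(E\mid\check X')$. Letting $r\to0$ in (9) gives $\mathsf E[p(1-p)]\le\mathsf E[p'(1-p')]$. Consequently
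$$\mathsf E\min(p,1-p)\le2\,\mathsf E\min(p',1-p').$$
So, for every law of $Z$, the best test for $E$ based on $\check X$ has at most twice the error of the best test based on $\check X'$.

*Step 3: the estimator.* Take $Z=\zeta_1^{n-1}$ and $f\in\mathrm{Lip}_n$, and set $\bar f=\mathsf E[f(\check X')\mid Z]$. For each integer $0\le j<\lceil1/\eta\rceil$, consider the hypotheses
$$\bar f\le j\eta\qquad\text{and}\qquad\bar f\ge(j+1)\eta.$$

Condition $Z$ on their union; if the union is null, any test will do. By Proposition 2.1(ii), comparing $f(\check X')$ with $(j+\frac12)\eta$ distinguishes the hypotheses with error at most $2e^{-\eta^2n/(4C)}$. Step 2 gives a test $T_j(\check X)\in\{0,1\}$ with at most twice this error, where $1$ indicates the second hypothesis.

Put $g=\eta\sum_jT_j$. If every test is correct whenever one of its hypotheses holds, then $|g(\check X)-\bar f|\le\eta$. Thus both
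$$|g(\check X)-\bar f|\le\eta\qquad\text{and}\qquad|f(\check X')-\bar f|\le\eta$$
hold outside events of exponentially small probability, uniformly in $f$.

Finally, the law of $(Z,X_1^n)$ has density at most $\max\{1/\pi(x):\pi(x)>0\}$ with respect to the law of $(Z,\check X)$. The analogous bound holds for $X'$. Both estimates therefore transfer to the stationary processes. This proves (5) with tolerance $2\eta$ and with $G_n$ the whole space. ∎

## C Proof of Theorem 2.3

Necessity is Lemma B.1. Sufficiency follows by iterating the next lemma. It produces an approximate coding, together with a new coupling in which the hypothesis still holds exactly.

**Lemma C.1.** *Suppose that $V$ resolves $Y$ and that $Y$ is ergodic. For each $\eta\in(0,1)$ there is a stationary triple $(V,\tilde Y,Y')$ such that:*

*(i) $(V,\tilde Y)$ has the law of $V$ together with a coding of $V$ and independent i.i.d. noise;*

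*(ii) $(V_0,\tilde Y_0)$ has the law of $(V_0,Y_0)$;*

*(iii) $Y'$ has the law of $Y$, and $V$ resolves $Y'$;*

*(iv) $\mathsf P\{\tilde Y_0\ne Y'_0\}\le11\eta$.*

### C.1 Deduction of the theorem

Start with $V^0=X$ and $Y^0=Y$. Apply the lemma to $(V^{j-1},Y^{j-1})$ with $11\eta=2^{-j}$, obtaining $\tilde Y^j$ and $Y^j$. Set $V^j=(V^{j-1},\tilde Y^j)$. This process resolves $Y^j$, so the induction continues.

By (i), all the $\tilde Y^j$ can be realized together as codings of $X$ and countably many independent noise sequences. These sequences can be packed into a single uniform sequence.

Since $\tilde Y^j$ is a component of $V^j$, properties (ii) and (iv) give
$$\mathsf P\{\tilde Y_0^{j+1}\ne\tilde Y^j_0\}=\mathsf P\{Y_0^j\ne\tilde Y_0^j\}\le2^{-j}.$$
By the Borel–Cantelli lemma, the codings converge almost surely. The limit is a coding of $X$ and independent noise. It has the law of $Y$, because $\bar d(\tilde Y^j,Y)\le2^{-j}$. ∎

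### C.2 Proof of Lemma C.1

Choose $c$ and $n_0$ so that (5) holds for $(V,Y)$ when $n\ge n_0$, with $G_n$ determined by $(V_1^n,Y_1^n)$.

*Step 1: a bound for one block.* Let $W=(A,B,\tilde B)$ be such that $(A,B)$ and $(A,\tilde B)$ both have the law of $(V_1^\ell,Y_1^\ell)$. Let $U$ be finite-valued, and let $f_u\in\mathrm{Lip}_\ell$ for each value $u$. We claim that
$$\ell\,\mathsf E|f_U(B)-f_U(\tilde B)|\le4\eta\ell+n_0+\frac2c\big(I(U;W)+\log2\big). \tag{10}$$

This is trivial for $\ell<n_0$. Otherwise, let $g_u$ correspond to $f_u$ in (5), and consider the event
$$\{(A,B)\in G_\ell,\ |f_U(B)-g_U(A)|>\eta\}.$$
It would have probability at most $e^{-c\ell}$ if $U$ were independent of $W$. By data processing for relative entropy, its actual probability is at most $(I(U;W)+\log2)/(c\ell)$. The same holds with $\tilde B$ in place of $B$.

Outside these two events and the two complements of $G_\ell$, we have $|f_U(B)-f_U(\tilde B)|\le2\eta$. The difference never exceeds one, so (10) follows.

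*Step 2: the coding.* Put $\delta=c\eta^2$, and let $\Theta$ be the coding of $Y$ supplied by F4. Let $h$ be the entropy rate of $(V,Y)$, and choose $C_\delta$ so that
$$\ell h\le H(V_1^\ell,Y_1^\ell)\le\ell(h+\delta)+C_\delta\qquad\text{for all }\ell.$$

Independently of $(V,Y)$, place a marker at each integer with a small probability $\theta$, to be chosen below. Each marker begins a block, which ends just before the next marker.

On each block, draw $\tilde Y$ from the conditional law of $Y$ on that block given $V$ on that block. Use fresh randomness for each block. This gives (i) and (ii).

*Step 3: each block shares little information with most of the others.* Fix a large $T$, write $\Theta^T=\Theta_1^T$, and condition on the markers. Let the blocks contained in $[1,T]$ have lengths $\ell_1,\dots,\ell_M$, and let $W_j$ be $(V,Y,\tilde Y)$ restricted to block $j$. Define
$$\mathcal T=\sum_jH(W_j)-H(W_1,\dots,W_M\mid\Theta^T).$$

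Given $(V,Y)$, the blocks of $\tilde Y$ are independent, and each depends only on its own block of $V$. Their contributions to $\mathcal T$ therefore cancel. The union of the blocks is an interval, so for large $T$,
$$\mathcal T\le\sum_j\big(\ell_j(h+\delta)+C_\delta\big)-h\sum_j\ell_j+H(\Theta^T)\le2\delta T+C_\delta M.$$

Give the blocks independent uniform labels $\tau_j\in[0,1]$, and let $S_r=\{j:\tau_j<r\}$. Averaging over the labels, put
$$a_j(r)=\mathsf E\,I\big(W_j;\ \Theta^T,(W_i)_{i\in S_r\setminus\{j\}}\big).$$

Each $a_j$ is nondecreasing. The chain rule, applied in the order of the labels, gives $\sum_j\int_0^1a_j(r)\,dr=\mathcal T$. Hence
$$\sum_ja_j(1-\eta)\le(2\delta T+C_\delta M)/\eta. \tag{11}$$

*Step 4: exchanging blocks.* Let $F\in\mathrm{Lip}_T$ be chosen as a function of $\Theta^T$, and let $S=S_{1-\eta}$. In both $Y_1^T$ and $\tilde Y_1^T$, replace all coordinates outside the blocks of $S$ by a fixed symbol. The expected fraction replaced is at most $\eta+2/(\theta T)$.

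Now pass from the first string to the second, one block of $S$ at a time. The step for block $j$ changes $F$ by
$$\frac{\ell_j}{T}\big(f_U(\tilde B)-f_U(B)\big).$$
Here $B$ and $\tilde B$ are the two versions of the block, $U=(\Theta^T,(W_i)_{i\in S\setminus\{j\}})$, and $f_U\in\mathrm{Lip}_{\ell_j}$.

Apply (10) given the markers and labels, and then use (11) and $\mathsf EM\le\theta T$. This yields
$$\mathsf E[F(Y_1^T)-F(\tilde Y_1^T)]\le6\eta+\frac{4\delta}{c\eta}+\theta\Big(n_0+\frac{2\log2}{c}+\frac{2C_\delta}{c\eta}\Big)+\frac4{\theta T}.$$
The first two terms sum to $10\eta$. Fix $\theta$ small enough that the whole expression is at most $11\eta$ for all large $T$.

*Step 5: the new coupling.* Apply Kantorovich duality separately for each value of $\Theta^T$. By Step 4, there is a string $(Y')_1^T$ with the same conditional law as $Y_1^T$ given $\Theta^T$, such that
$$\mathsf E\,\mathsf d_T\big(\tilde Y_1^T,(Y')_1^T\big)\le11\eta.$$

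Shift all processes by a uniform time in $[1,T]$, and take a weak limit point as $T\to\infty$. The result is a stationary process $(V,Y,\Theta,\tilde Y,Y')$. Its first four components have their original joint law, $(\Theta,Y')$ has the law of $(\Theta,Y)$, and (iv) holds.

It remains to show that $V$ resolves $Y'$. Fix any $\eta'>0$. By Lemma B.1, $\Theta$ resolves $Y$, and by equality of laws the same estimators $g_\Theta$ serve for $Y'$. Let $g_V$ be the estimators for the pair $(V,Y)$.

Intersect the three corresponding events $G_n$. The intersection has probability at least $1-3\eta'$ and does not depend on $f$. On it, apart from exponentially small probability, consecutive members of the list
$$f\big((Y')_1^n\big),\qquad g_\Theta(\Theta_1^n),\qquad f(Y_1^n),\qquad g_V(V_1^n)$$
differ by at most $\eta'$. This proves (iii). ∎

## D Proof of Proposition 2.5

The input is built in two layers. A wiretap code makes each chain in $\mathcal H$ erase nearly all message symbols, while each chain in $\mathcal R_s$ reveals nearly all of them. The message is an infinite hierarchy of shared secrets, whose upper levels are concealed by such erasures.

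### D.1 Wiretap codes

**Lemma D.1.** *Fix $s$, and let $n$ be the length of the experiment in (6). For every large multiple $\ell$ of $n$, there are distributions $\kappa_u$ on $\mathsf A^\ell$, $1\le u\le\ell^{13}$, with the following properties. Write $p_x(\cdot\mid u)$ for the law of $X_0^\ell$ when $X_0=x$ and the input has law $\kappa_u$.*

*(i) For each chain in $\mathcal H$ and each $x$, we have $\sum_y\min_up_x(y\mid u)\ge1-\ell^{-13}$.*

*(ii) Each chain in $\mathcal R_s$ has a decoder $D$ with $p_x(\{y:D(y)\ne u\}\mid u)\le\ell^{-13}$ for all $x$ and $u$.*

*(iii) If $Z=U$, then any $J$ coordinates are independent fair signs under each $\kappa_u$.*

*Proof.* Suppose that $U$ has $b$ bits, and let $\ell=rn$. Convert $w\in\mathbb F_2^{br}$ to an input by applying the kernel from $U$ to $Z$ independently to its $r$ segments. Let $q_x(y\mid w)$ be the resulting path law, and let $q_x(y)$ be its average over uniform $w$. Put
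$$\imath(w,y)=\log\frac{q_x(y\mid w)}{q_x(y)}.$$

For uniform $w$, the variable $\imath$ is a sum of $r$ terms, one per segment. Given the preceding segments, a term $\Delta$ has mean $I_{x'}$, where $x'$ is the current state. It also satisfies $e^\Delta\le2^b$ and $\mathsf E[e^{-\Delta}\mid\text{past}]\le1$.

Choose $a_1<a_2<a_3$ strictly between the two sides of (6). Chernoff's bound gives $c>0$, uniform over the families, such that
$$\mathsf P\{\imath>a_1r\}\le e^{-cr}\ \text{ on }\mathcal H,\qquad\mathsf P\{\imath\le a_3r\}\le e^{-cr}\ \text{ on }\mathcal R_s.$$

Let $\sigma=\lceil a_2r/\log2\rceil$. Choose a binary $br\times\sigma$ matrix $G$ and vectors $w_u$, independently and uniformly. The codewords $w_u+Gv$, for $v\in\mathbb F_2^\sigma$, are uniform and pairwise independent. Let $\kappa_u$ be the input law obtained from $w_u+Gv$ with $v$ uniform.

For a chain in $\mathcal H$, split $q_x(y\mid w)$ according to whether $\imath\le a_1r$. The average over $v$ of the part with $\imath\le a_1r$ has variance at most $2^{-\sigma}e^{a_1r}q_x(y)^2$. Thus
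$$\mathsf E\|p_x(\cdot\mid u)-q_x\|_1\le2e^{-cr}+(2^{-\sigma}e^{a_1r})^{1/2}.$$

For a chain in $\mathcal R_s$, decode to $u$ if it is the only message having a codeword with $\imath>a_3r$. A codeword independent of $y$ passes this threshold with probability at most $e^{-a_3r}$. The expected error is therefore at most $e^{-cr}+\ell^{13}2^\sigma e^{-a_3r}$.

Both bounds are exponentially small in $\ell$. Each family has a subfamily of size polynomial in $\ell$ that approximates all its members entrywise within $\ell^{-40}$. By Markov's inequality, with probability tending to one, all these distances and errors are at most $\ell^{-40}$ on the subfamilies.

Passing to a neighboring chain changes a path law by at most $d\ell^{-39}$ in $L^1$. This proves (ii). It also proves (i), since for every probability vector $q$,
$$\sum_y\min_up_x(y\mid u)\ge1-\sum_u\|p_x(\cdot\mid u)-q\|_1.$$

Finally, any $J$ rows of $G$ are linearly independent, except with probability at most $(br+1)^J2^{-\sigma}$. This gives (iii). ∎

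### D.2 Nested secret sharing

Let $k\ge16$ be a power of two. For $i\ge0$ put
$$k_i=2^ik,\qquad q_i=k_i^2,\qquad\mathsf B_i=\mathbb F_{q_i}\times\mathbb F_{q_i}.$$
Fix an injection $b\mapsto e_b$ from $\mathsf B_{i+1}$ into the polynomials of degree below four over $\mathbb F_{q_i}$. One exists because $q_i^4\ge16q_i^2$.

To *expand* $b\in\mathsf B_{i+1}$, draw a uniform polynomial $R$ of degree below $k_i$. Then list, in a fixed order, the $q_i$ symbols
$$\big(\alpha,\ R(\alpha)+\alpha^{k_i}e_b(\alpha)\big)\in\mathsf B_i,\qquad\alpha\in\mathbb F_{q_i}.$$
These are the *children* of $b$. They have two properties.

- The joint law of any $k_i$ children does not depend on $b$, by polynomial interpolation.
- Expansions of different symbols have at most $k_i+3\le2k_i$ symbols in common.

Given a stationary sequence over $\mathsf B_{i+1}$, expand its symbols independently, and place the origin uniformly in the expansion of symbol $0$. This maps stationary laws continuously to stationary laws.

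By compactness, there are stationary sequences $\xi^{(i)}$, $i\ge0$, each obtained in this way from the next. Each symbol of $\xi^{(i)}$ is uniform on $\mathsf B_i$.

We call $\xi=\xi^{(0)}$ the *stream* with parameter $k$. An *$i$-word* is the string of $L_i=q_0\cdots q_{i-1}$ stream symbols descended from one symbol of $\xi^{(i)}$, which is its *ancestor*.

**Lemma D.2.**

*(i) Two $i$-words with different ancestors have no common subsequence longer than $8L_i/k$.*

*(ii) Mark the positions of an $i$-word independently with probability $1/q_0$. Outside a set of markings of probability at most $1/q_i$, the law of the marked symbols does not depend on the ancestor.*

*Proof.* (i) At level $j\le i$, each ancestor has $m_j=L_i/L_j$ descendants. Let $\Lambda_j$ be the length of a longest common subsequence of these two strings. Then $\Lambda_i=0$.

Take such a subsequence at level $j<i$. Join a symbol at level $j+1$ of the first string to one of the second whenever they have matched children. This bipartite graph has no crossings, so it has at most $2m_{j+1}$ edges. An edge between unequal symbols accounts for at most $2k_j$ matches.

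Among the edges between equal symbols, a matching has size at most $\Lambda_{j+1}$. By König's theorem, these edges are covered by at most $\Lambda_{j+1}$ vertices. They therefore account for at most $q_j\Lambda_{j+1}$ matches. Hence
$$\frac{\Lambda_j}{m_j}\le\frac{\Lambda_{j+1}}{m_{j+1}}+\frac4{k_j}.$$
Summing over $j$ proves (i).

(ii) Call a position at level $0$ *exposed* if it is marked. Call a position at level $j+1$ exposed if more than $k_j$ of its children are exposed. By induction, exposure at level $j$ has probability at most $1/q_j$, because
$$\binom{q_j}{k_j}q_j^{-k_j}\le\frac1{k_j!}\le\frac1{q_{j+1}}.$$

We show by induction that the law of the marked descendants of an unexposed position does not depend on its value. The unexposed children contribute independent observations whose laws do not depend on their values. There are at most $k_j$ exposed children, and their joint law does not depend on the parent. ∎

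### D.3 The input

For each $s\ge1$, choose a code from Lemma D.1 of length $\ell_s>\max(2^s,1024)$. Choose a stream $\xi^s$ whose parameter $k$ is a power of two in $[\ell_s^3,2\ell_s^3)$. Its alphabet has $k^4\le\ell_s^{13}$ symbols, which we identify with messages of the code. The streams are independent.

Divide time into *frames* by an independent stationary renewal process. A frame has type $s\ge1$ and length $\ell_s$ with probability $2^{-s-1}/\ell_s$. Otherwise it has type $0$ and length one. The mean length is at most $3/2$, so frames of type $s$ occur at rate at least $1/(3\ell_s^2)$.

Successive frames of type $s$ carry successive symbols of $\xi^s$, with $\xi^s_1$ in the first such frame that starts after time $0$. A frame carrying $u$ is filled with an independent sample from $\kappa_u$. A frame of type $0$ is filled with a uniform element of $\mathsf A$.

The resulting input $\zeta$ is stationary, because the streams are stationary and independent of the frames. Given the frames and streams, the fillings are independent. So Lemma D.1(iii) gives the last assertion of Proposition 2.5.

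### D.4 Chains in $\mathcal H$ have Bernoulli states

Define $\zeta^{[i]}$ in the same way as $\zeta$, with two changes. In streams $s\le i$, all ancestors at level $i$ equal a fixed symbol. Streams $s>i$ are constant.

This input regenerates at each frame boundary at which all streams $s\le i$ are between $i$-words. The vector of positions within these words performs an irreducible random walk on a finite group, so the cycles have finite mean length. A frame of type $0$ gives a cycle of length one.

Thus $\zeta^{[i]}$ is a function of an irreducible, aperiodic, positive recurrent chain. By F2 and Proposition 2.1, its state process $X^{[i]}$ is Bernoulli. By F1, it now suffices to prove that $\bar d(X,X^{[i]})\to0$.

For frames of type $s$, Lemma D.1(i) allows us to write
$$p_x(\cdot\mid u)=(1-q_0^{-1})\,\nu_x+q_0^{-1}\,\nu_{x,u}$$
for some probability measures $\nu_x$ and $\nu_{x,u}$, where $q_0=k^2$ belongs to stream $s$.

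We can therefore generate the state as follows. Mark each stream position independently with probability $1/q_0$. In its frame, draw a path from each initial state $x$, using $\nu_{x,u}$ if the position is marked and $\nu_x$ otherwise. In frames of type $0$, use the random maps of Appendix A. Only marked stream symbols enter this construction.

Couple $X$ and $X^{[i]}$ using the same frames, marks and word boundaries. Given the ancestors, the $i$-words are independent. Lemma D.2(ii) therefore allows the marked symbols to be identical in every unexposed $i$-word of the streams $s\le i$.

Call a frame *bad* if its type exceeds $i$, or if it belongs to an exposed $i$-word. In every other frame, use the same random paths for both processes.

By (8), some run of frames of type $0$ before time $0$ maps all states to a single state. The number of frames from the last such run to time $0$ is finite, and its law does not depend on $i$. We have $X_0=X^{[i]}_0$ unless one of these frames is bad.

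Each fixed frame is bad with probability tending to zero as $i\to\infty$. Hence $\mathsf P\{X_0\ne X_0^{[i]}\}\to0$, and $X$ is Bernoulli.

### D.5 Chains in $\mathcal R_s$ do not have Bernoulli states

Fix a chain in $\mathcal R_s$, with decoder $D$, and suppose that $X$ is Bernoulli. Let $\ell$ and $k$ be the parameters of stream $s$. For a large $i$, put
$$L=L_i,\qquad T=16\ell^2L,\qquad M=k/16,\qquad\eta=1/(8M).$$
Note that $M$ and $\eta$ do not depend on $i$.

Consider the $i$-word following the one that contains $\xi^s_0$. It occupies stream positions within $[1,2L]$. By the renewal law of large numbers, the paths of all its frames lie in $[1,T]$ with probability tending to one.

Call an outcome *good* if this happens and $D$ errs on at most $L/4$ of these frames. Given the frames and streams, the second condition has probability at least $3/4$, by Lemma D.1(ii) and Markov's inequality.

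Split $\mathsf B_i$ into $M$ classes of equal size. Let $A_j\subseteq\mathsf X^T$ consist of the paths that occur with positive probability together with a good outcome and an ancestor in class $j$. The ancestor is uniform and independent of the frames, so for large $i$,
$$\mathsf P\{X_1^T\in A_j\}\ge1/(2M)=4\eta.$$

Apply Lemma B.1 with $\Theta$ constant to the function $\mathsf d_T(\cdot,A_j)$. For large $T$, it is within $\eta$ of a constant with probability at least $1-2\eta$. It vanishes on $A_j$, so that constant is at most $\eta$. Therefore
$$\mathsf P\{\mathsf d_T(X_1^T,A_j)>2\eta\}\le2\eta.$$
Since $2\eta M<1$, some path $x$ is within $2\eta$ of every $A_j$.

For each $j$, choose a path in $A_j$ within $2\eta$ of $x$, together with frame positions and an $i$-word from a good outcome that produces it. A disagreement with $x$ affects at most two frames. Also $4\eta T\le L/4$, because $k\ge\ell^3$ and $\ell>1024$.

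So for at least $L/2$ of the frame starting times $t$, the symbol carried by the frame equals $D(x_t^{t+\ell})$. Let $E_j\subseteq[1,T]$ be the set of these times.

For $j\ne j'$, the symbols $D(x_t^{t+\ell})$ with $t\in E_j\cap E_{j'}$ form a common subsequence of two $i$-words with different ancestors. By Lemma D.2(i), $|E_j\cap E_{j'}|\le8L/k$. Inclusion–exclusion now gives
$$T\ge\Big|\bigcup_jE_j\Big|\ge\frac{ML}2-\frac{M^2}2\cdot\frac{8L}k=\frac{kL}{64}>16\ell^2L=T.$$
This contradiction completes the proof of Proposition 2.5. ∎

## E Proofs of Theorems 2.2 and 2.6

Let $\mathrm{Er}_\tau$ be the memoryless channel on a finite alphabet that reveals its input with probability $\tau>0$, and otherwise outputs an erasure symbol.

**Lemma E.1.** *If the output $Y$ of $\mathrm{Er}_\tau$ is Bernoulli, then its stationary input $\zeta$ is a K-process.*

*Proof.* Let $\Theta$ be a zero-entropy coding of $\zeta$. By F3 it is independent of $Y$. For every input word $a$ of length $n$,
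$$\mathsf P\{Y_{t+1}^{t+n}=a\mid\Theta\}=\tau^n\,\mathsf P\{\zeta_t^{t+n-1}=a\mid\Theta\}.$$
The left side is constant, so $\zeta$ is independent of $\Theta$. Hence $\Theta$ is constant, and F3 applies. ∎

**Proof of Theorem 2.2.** For an ergodic input, $X'$ is ergodic by Proposition 2.1. So (a) implies (b), by Proposition 2.4 and Theorem 2.3. Transitivity of $\preceq$ shows that (b) implies (c).

Suppose that (a) fails for some experiment. The informations depend on the conditional laws of $Z$ only through finitely many path probabilities. By Carathéodory's theorem, we may assume that the coordinates of $Z$ lie in a finite set $\mathsf A$.

By continuity, we may also assume that $U$ has dyadic probabilities. It is then a function of a string of fair bits. Using that string in place of $U$ leaves the informations unchanged.

For this experiment, $\mathrm{Er}_\tau$ has information at most $n\tau H(U)$. So (6) holds for small $\tau$, with $\mathcal H=\{P,\mathrm{Er}_\tau\}$ and $\mathcal R_s=\{P'\}$ for all $s$.

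Proposition 2.5 gives an input for which $X$ is Bernoulli and $X'$ is not. By Lemma E.1 this input is a K-process, and in particular it is ergodic. ∎

**Proof of Theorem 2.6.** Some power of $P_0$ has positive entries. The chains $\{P_{\varepsilon z}:z=\pm1\}$ therefore satisfy A1 with common constants when $\varepsilon$ is small.

Take $U=Z$ to be $n$ independent fair signs. The state is then a Markov chain with transition matrix $\bar P_\varepsilon=(P_\varepsilon+P_{-\varepsilon})/2$. Let $\bar\pi_\varepsilon$ be its invariant distribution. With $\mathrm D$ denoting relative entropy, put
$$j_\varepsilon(x)=\frac12\sum_{z=\pm1}\mathrm D\big(P_{\varepsilon z}(x,\cdot)\,\|\,\bar P_\varepsilon(x,\cdot)\big),\qquad\iota(\varepsilon)=\sum_x\bar\pi_\varepsilon(x)j_\varepsilon(x).$$
The chain rule gives
$$I_x=\sum_{t<n}\bar P_\varepsilon^{\,t}j_\varepsilon(x)=n\,\iota(\varepsilon)+O(1),$$
uniformly in $x$ and in small $\varepsilon$.

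Under A2, the function $\iota$ is $C^2$. It satisfies $\iota(0)=\iota'(0)=0$ and
$$\iota''(0)=\sum_{x,y:\,P_0(x,y)>0}\bar\pi_0(x)\frac{\mathcal E(x,y)^2}{P_0(x,y)}>0.$$
Choose $\varepsilon_0$ small enough that the preceding statements hold and $\iota$ is strictly increasing on $[0,\varepsilon_0]$.

Let $\mathcal H$ consist of the chains with $\varepsilon\le\varepsilon_c$, together with $\mathrm{Er}_\tau$ for some $\tau$ with $0<\tau\log2<\iota(\varepsilon_c)$. Let $\mathcal R_s$ consist of the chains with
$$\varepsilon_c+(\varepsilon_0-\varepsilon_c)/s\le\varepsilon\le\varepsilon_0.$$
For each $s$, inequality (6) holds when $n$ is large.

Proposition 2.5 supplies $\zeta^1$. It is a K-process by Lemma E.1. Every $X^\varepsilon$ is then a K-process, by Proposition 2.1 and F3. ∎

## F Proof of Proposition 3.1

(i) Given the initial state, $X_1^n$ and $S_1^n$ determine each other. So (4) reduces to a comparison of two memoryless channels, for which we use the concavity test of [21].

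Let $H_b$ be the binary entropy function, and put
$$\psi(z)=H_b(\lambda(1+\varepsilon z))-H_b(\lambda'(1+\varepsilon'z)).$$
For a single use of the channels,
$$I(U;S)-I(U;S')=\psi(\mathsf EZ)-\mathsf E\,\psi(\mathsf E[Z\mid U]).$$
This is nonnegative for every experiment exactly when $\psi$ is concave on $[-1,1]$.

On $(-1,1)$ we have $\psi''=1/v_{\rho',\varepsilon'}-1/v_{\rho,\varepsilon}$. Both functions $v$ are quadratics with leading coefficient $-1$, so their difference is affine. Concavity is therefore equivalent to (7), and Theorem 2.2 completes the proof.

(ii) For fixed $\rho$, condition (7) holds whenever $0<\varepsilon'\le\varepsilon$. At $\varepsilon=0$ the process $S$ is i.i.d. So the Bernoulli amplitudes form an interval containing zero.

The process $X$ is Bernoulli exactly when $S$ is. Using the same noise $N$ for all amplitudes shows that $S$ is $\bar d$-continuous in $\varepsilon$. The interval is therefore closed, by F1.

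For i.i.d. fair signs we have $I_x=n\,\iota(\varepsilon)$, where
$$\iota(\varepsilon)=H_b(\lambda)-\tfrac12H_b(\lambda(1+\varepsilon))-\tfrac12H_b(\lambda(1-\varepsilon)).$$
This is strictly increasing on $[0,1]$. The last two paragraphs of the proof of Theorem 2.6 then apply with $\varepsilon_0=1$. ∎
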